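# Asymptotic exactness and near-optimal time grids for the dual weighted residual method in parabolic optimal control with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze the dual weighted residual estimator for the time discretization of a regularized linear quadratic heat control problem with finitely many box-constrained, time-dependent controls. The state is discretized by a discontinuous Galerkin scheme of arbitrary degree $r$, the control is treated variationally, and the weights are reconstructed from the computed solution. For the optimal value, we enclose the difference between error and estimator by computable bounds on every grid. We then study adaptive bisection driven by the estimator and a higher order safeguard. For data that are piecewise smooth in time, and with no assumption on the active set, $M$ time steps give an error $O(M^{-2r-1})$, which the estimator predicts up to $O(M^{-2r-2+\varepsilon})$. Unless the leading error density vanishes identically, the estimator is asymptotically exact relative to the sum of the moduli of its indicators. In that case the number of steps is also asymptotically within an explicit factor (less than $5/4$ for $r=1$) of the least number that achieves this sum on locally quasi-uniform grids satisfying a mild resolution condition. The asymptotic results extend to linear quantities of interest if the switching points are transversal.

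**Keywords** optimal control · control constraints · discontinuous Galerkin time stepping · dual weighted residual method · asymptotic exactness · adaptivity

**Mathematics Subject Classification** 49M25 · 65M15 · 65M50 · 65M60

## 1 Introduction

On a convex polygonal domain $\Omega$ and a time interval $I=(0,T)$, we minimize

$$J(q,u)=\frac12\int_I\int_\Omega (u-u_d)^2\,dx\,dt+\frac\alpha2\int_I|q|^2\,dt \tag{1a}$$

over controls $q\colon I\to\mathbb R^D$ and states $u$ satisfying

$$\partial_tu-\Delta u=f+Gq,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0,\qquad q^a\le q(t)\le q^b. \tag{1b}$$

Here $\alpha>0$, the bounds $q^a<q^b$ are constant, $u_0\in H_0^1(\Omega)$, and $G\colon\mathbb R^D\to H^1_0(\Omega)$ is linear.

Time grids for such problems are commonly chosen by the dual weighted residual (DWR) method [2,10,18]. Its error representation contains the unknown exact solution as a weight. In computations, this weight is replaced by a higher order reconstruction of the discrete solution, and the resulting indicators are equilibrated. The usual arguments for both steps require smooth solutions; see [1].

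Springer and Vexler [16] proved superconvergence of the reconstruction for discontinuous Galerkin (dG) time stepping. They used it to obtain almost third order convergence for (1), and in their Remark 3 they pointed to its possible use in justifying DWR estimators. Their estimate for the state needs $r+2$ time derivatives. With control constraints, this fails in general already for $r=1$.

We give such a justification for every degree $r\ge0$, without assuming regularity of the solution beyond what follows from the data.

1. For the optimal value, the difference between the error and the estimator $\eta=\sum_m\eta_m$ has computable two-sided bounds on every grid (Theorem 1).
2. For data that are piecewise smooth in time, a safeguarded bisection algorithm attains the order $2r+1$, and adding $\eta$ raises it to almost $2r+2$. No saturation assumption, no further compatibility condition, and no condition on the active set is needed (Theorem 2).
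3. If the leading error density is not identically zero, the error is $\eta+o(\sum_m|\eta_m|)$. The algorithm then needs asymptotically at most $\gamma_r$ times as many steps as any competing grid with the same $\sum_m|\eta_m|$, where $\gamma_0=9/8$, $\gamma_1<5/4$, and always $\gamma_r<2$. The competitors are the locally quasi-uniform grids specified in Theorem 2(c).
4. Statements 2 and 3 hold for linear quantities of interest if the switching points are transversal (Theorem 3).

The closest earlier result is that of Moon, Szepessy, Tempone and Zouraris [13]. For smooth ordinary differential equations, they show that an algorithm based on an error density stops with the optimal number of steps up to a problem-independent factor. Safeguarding DWR indicators by higher order terms is due to Nochetto, Veeser and Verani [14], who prove reliability for elliptic problems. The two-sided estimates in [4] use a saturation assumption. The optimality theories [6,12] concern products of energy norm estimators, which bound the goal error without predicting its value, and [5] treats optimal time adaptivity for a norm of the error. Correcting functionals with reconstructed solutions goes back to [15]. We also use the reconstruction identity of [8] and standard arguments from nonlinear approximation [3]. For smooth solutions, the asymptotic profile of the dG error is studied in [9].

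The main tool is a bound for the dG jump on one time step that does not depend on the rest of the grid. It allows us to identify, in advance, a small family of intervals containing everything the algorithm can ever mark. We treat only the time discretization, and we count time steps rather than arithmetic operations.

Section 2 establishes the regularity we need, and Section 3 introduces the estimator and the algorithm. Section 4 deals with the heat equation for a fixed right-hand side. Sections 5 and 6 treat the optimal value and other quantities of interest.

## 2 Problem formulation and regularity results

Let $H=L^2(\Omega)$, $V=H_0^1(\Omega)$, and let $A=-\Delta$ be the Dirichlet Laplacian. We write $\|\cdot\|$, $\|\cdot\|_I$ and $|\cdot|_I$ for the norms of $H$, $L^2(I,H)$ and $L^2(I,\mathbb R^D)$. The corresponding inner products are $(\cdot,\cdot)$, $(\cdot,\cdot)_I$ and $\langle\cdot,\cdot\rangle_I$. The Poincaré constant $c_P$ satisfies $\|v\|\le c_P\|\nabla v\|$. The adjoint $G^*$ and the norm $\|G\|$ refer to $G\colon\mathbb R^D\to H$.

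For $g\in L^2(I,H)$ and $y_0\in V$, the solution of the *forward problem*

$$\partial_ty+Ay=g,\qquad y(0)=y_0 \tag{2}$$

satisfies

$$\|\partial_ty\|_I+\max_t\|\nabla y(t)\|\le CB,\qquad B:=\|g\|_I+\|\nabla y_0\|. \tag{3}$$

For $y_0=0$ we write $y=Sg$. Then $z=S^*g$ solves the *backward problem* $-\partial_tz+Az=g$, $z(T)=0$. Statements about forward problems transfer to backward problems by time reversal.

Let $f,u_d\in L^2(I,H)$, let $u(q)$ be the state for the control $q$, and set $j(q)=J(q,u(q))$. With the projection $P$ onto $[q^a,q^b]$, the unique solution of (1) is characterized by

$$\bar u=u(\bar q),\qquad \bar z=S^*(\bar u-u_d),\qquad \bar q=P(\bar w),\qquad \bar w=-\alpha^{-1}G^*\bar z .$$

Fix $r\ge0$. Let $\Sigma_n$ be the set of piecewise polynomials of degree at most $r$, with at most $n$ pieces and with values in $H$ or $\mathbb R^D$. The knots are arbitrary, and we count $0$ and $T$ among them. Define the linear spaces

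$$\mathcal A^s=\{g:\operatorname{dist}_{L^2}(g,\Sigma_n)=O(n^{-s})\},\qquad \mathcal A=\bigcap_{0<s<r+1}\mathcal A^s .$$

Taking differences of approximants, we can write each $g\in\mathcal A^s$ as

$$g=\sum_{i\ge0}g_i,\qquad g_i\in\Sigma_{2^{i+1}},\qquad \|g_i\|_I\le C2^{-is}. \tag{4}$$

When we split a solution of (2) accordingly, the initial value is assigned to the term $i=0$.

**Assumption 1** The data $f$ and $u_d$ belong to $\mathcal A\cap L^\nu(I,H)$ for some $\nu>2$.

This holds, for example, if they are piecewise $H^{r+1}$ in time with values in $H$. Jumps at unknown times are allowed.

**Lemma 1** *Let $g\in\Sigma_n$, and let $(t',t'+h)$ be one of its pieces. On this piece the solution of (2) satisfies*

$$\|\partial_t^{r+1}y(t)\|\le CB\,(t-t')^{-r-1/2}.$$

*Proof* On the piece, the differential equation has the polynomial solution

$$y_{\rm p}=\sum_{l=0}^r(-1)^lA^{-l-1}\partial_t^lg,\qquad\text{where}\quad \|\partial_t^lg(t)\|\le Ch^{-l-1/2}B \tag{5}$$

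by inverse estimates. Hence $\partial_t^{r+1}y=(-A)^{r+1}e^{-(t-t')A}(y-y_{\rm p})(t')$. The claim follows from (3) and $\|A^ae^{-tA}\|\le Ct^{-a}$. □

**Lemma 2** *If $g\in\mathcal A^s$, the solution of (2) belongs to $\mathcal A^{s'}$ for every $s'<\min\{s+\frac12,r+1\}$. Under Assumption 1, we have $\bar q,\bar u,\bar z\in\mathcal A$.*

*Proof* First let $g\in\Sigma_n$. Add knots to obtain at most $2n$ pieces, each of length $h\le T/n$. Subdivide each piece at the points $t'+h(l/m)^{r+2}$, $0\le l\le m$. Use (3) on the first subinterval, and Taylor's formula with Lemma 1 on the others. The squared approximation error on the piece is at most

$$CB^2h^2m^{-2r-4}\sum_{l=1}^m l\le CB^2h^2m^{-2r-2}.$$

Therefore $\operatorname{dist}_{L^2}(y,\Sigma_{2nm})\le CBn^{-1/2}m^{-r-1}$.

For general $g$, apply this to the terms $i\le l$ of (4) with $m=2^{l-i}$. The solution for the remaining terms has $H^1(I,H)$ norm $O(2^{-ls})$, and we approximate it by constants on $2^l$ equal intervals. In total, $O(l2^l)$ pieces give the error $O(l2^{-l\min\{s+1/2,r+1\}})$. This proves the first assertion.

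A nonconstant polynomial of degree at most $r$ takes each value at most $r$ times. Thus $P$ maps $\Sigma_n$ into $\Sigma_{Cn}$. Being nonexpansive, it preserves $\mathcal A^s$. We start from $\bar q\in H^1\subset\mathcal A^{1/2}$ and apply the first assertion repeatedly to the optimality system. □

## 3 Discretization of the optimal control problem

### 3.1 Semidiscretization in time

A grid consists of intervals $I_m=(t_{m-1},t_m]$, $1\le m\le M$, of lengths $k_m$. We set $k=\max k_m$. For a fixed $\kappa\ge2$, a grid is called *admissible* if $\kappa^{-1}\le k_m/k_{m-1}\le\kappa$ for all $m\ge2$.

Let $\Pi$ be the $L^2$ projection onto piecewise polynomials of degree $r$. On each $I_m$, let $L_l$ be the Legendre polynomial of degree $l$ with $L_l(t_m)=1$. Jumps are denoted by $[v]_m=v(t_m^+)-v(t_m^-)$.

The dG($r$) solution $y_k$ of (2) is the $V$-valued piecewise polynomial of degree $r$ for which the residuals

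$$\rho_m(y_k)(\varphi):=(g-\partial_ty_k-Ay_k,\varphi)_{I_m}-([y_k]_{m-1},\varphi(t_{m-1}^+))$$

vanish for all $V$-valued polynomials $\varphi$ of degree $r$. Here $y_k(0^-)=y_0$. The backward scheme, with $z_k(T^+)=0$, is the time reversal of the forward scheme and also its adjoint. On every grid,

$$\max_m\|\nabla y_k(t_m^-)\|^2+\sum_m\Big(\|\nabla[y_k]_{m-1}\|^2+k_m^{-1}\|[y_k]_{m-1}\|^2\Big)+\|y_k\|^2_{L^\infty(I,H)}\le CB^2. \tag{6}$$

The gradient terms are bounded by testing with $Ay_k$, separately on each eigenspace of $A$. For the other terms see [11] and [16, Theorem 1, Lemma 3, Remark 2].

The control is treated variationally [7]: we minimize $J$ over all controls in the box, with the state replaced by its dG approximation. The solution $q_k$, its discrete state $u_k$, and the backward dG solution $z_k$ with right-hand side $u_k-u_d$ satisfy

$$q_k=P(w_k),\qquad w_k=-\alpha^{-1}G^*z_k. \tag{7}$$

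### 3.2 Reconstruction and error estimator

Let $y_k$ be any forward dG solution with right-hand side $g$, and $z_k$ any backward dG solution with right-hand side $g'$. With $\ell=\frac12(-1)^r(L_r-L_{r+1})$, their Radau reconstructions on $I_m$ are

$$\hat y_k=y_k-[y_k]_{m-1}\,\ell,\qquad \hat z_k=z_k+\tfrac12[z_k]_m(L_r+L_{r+1}).$$

Both are continuous, with $\hat y_k(0)=y_0$ and $\hat z_k(T)=0$. Except on the last interval, $\hat z_k$ is the reconstruction used in [16]. For polynomials $\varphi$ of degree $r$ we have $\int_{I_m}\ell'\varphi\,dt=-\varphi(t_{m-1}^+)$. As in [8], this gives

$$\partial_t\hat y_k+Ay_k=\Pi g,\qquad -\partial_t\hat z_k+Az_k=\Pi g'. \tag{8}$$

Since $\hat z_k-z_k$ vanishes at $t_{m-1}^+$, it follows that

$$\rho_m(y_k)(\hat z_k-z_k)=\big(\partial_t(\hat y_k-y_k)+(1-\Pi)g,\hat z_k-z_k\big)_{I_m}=\tfrac12\big(a_m(y_k),[z_k]_m\big), \tag{9}$$

where

$$a_m(y_k):=(-1)^r[y_k]_{m-1}+\int_{I_m}gL_{r+1}\,dt .$$

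For a right-hand side given in the form $g=f+Gq$, we also use

$$\tilde y_k(t)=\hat y_k(t)+\int_{t_{m-1}}^t(1-\Pi)Gq\,ds,\qquad t\in I_m.$$

This function is continuous and satisfies $\partial_t\tilde y_k+Ay_k=\Pi f+Gq$. We set

$$\begin{aligned}X_m(y_k)^2&=2\|\nabla(\tilde y_k-y_k)\|_{I_m}^2+2c_P^2\|(1-\Pi)f\|_{I_m}^2,\\ X_m(z_k)^2&=2\|\nabla(\hat z_k-z_k)\|_{I_m}^2+2c_P^2\|(1-\Pi)g'\|_{I_m}^2,\end{aligned}$$

and $X^2=\sum_mX_m^2$. Integration by parts in

$$a_m(y_k)=\int_{I_m}\big(\partial_t(\tilde y_k-y_k)+(1-\Pi)f\big)(L_r+L_{r+1})\,dt$$

produces no boundary terms. Hence

$$\|a_m(y_k)\|\le Ck_m^{-1/2}X_m(y_k),\qquad \|[z_k]_m\|\le Ck_m^{-1/2}X_m(z_k). \tag{10}$$

For the solution of (7), the DWR indicators and the remainder indicators are

$$\eta_m=\rho_m(u_k)(\hat z_k-z_k),\qquad R_m=X_m(u_k)^2+X_m(z_k)^2.$$

Their sums are $\eta$ and $R$. They can be evaluated without solving any further equation.

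*Remark 1* By (8) and integration by parts, the adjoint residual on $I_m$ weighted with $\tilde u_k-u_k$ equals

$$\eta_m-((1-\Pi)f,\hat z_k-z_k)_{I_m}-((1-\Pi)u_d,\tilde u_k-u_k)_{I_m}.$$

The customary mean of the two weighted residuals therefore differs from $\eta_m$ by at most $R_m$.

### 3.3 The adaptive algorithm

Fix $\beta\in(\frac34,1)$ and $\theta\in(0,1]$. For a large parameter $N$, put

$$p=2r+1,\qquad \tau=N^{-p-1}.$$

Intervals obtained from $I$ by repeated bisection are called *dyadic*. Start from the coarsest uniform dyadic grid with $k\le N^{-3/4}$, and repeat the following steps.

1. Solve the discrete problem. Compute $\mu_m=|\eta_m|+N^\beta R_m$ and $\mu=\max_m\mu_m$.
2. Stop if $\mu\le\tau$.
3. Mark and bisect all $I_m$ with $\mu_m>\tau$ and $\mu_m\ge\theta\mu$.
4. As long as some interval is more than twice as long as a neighbor, bisect it.

All grids visited in step 1 are admissible.

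*Remark 2* The indicators $\eta_m$ alone cannot bound the error. Take $f=0$, $u_0=0$, and $q^a<0<q^b$. Let $u_d=L_{r+1}e_0$ on one interval and $u_d=0$ elsewhere, where $e_0$ is an eigenfunction of $A$ with $G^*e_0\ne0$. Then the discrete solution and all $\eta_m$ vanish, although the control $0$ is not optimal for (1).

## 4 Estimates for a fixed right-hand side

### 4.1 Error representation

**Lemma 3** *Let $y_k,z_k$ be as in Section 3.2, and let $y,z$ be the exact solutions with the same data. On every grid, $\|\nabla(y-y_k)\|_I$ and $\|y-\tilde y_k\|_{L^\infty(I,H)}$ are at most $X(y_k)$. Likewise, $\|\nabla(z-z_k)\|_I$ and $\|z-\hat z_k\|_{L^\infty(I,H)}$ are at most $X(z_k)$. Moreover,*

$$\Big|(y-y_k,g')_I-\sum_m\rho_m(y_k)(\hat z_k-z_k)\Big|\le X(y_k)X(z_k). \tag{11}$$

*Proof* Put $\delta=\tilde y_k-y_k$. The function $y-\tilde y_k$ solves the heat equation with zero initial value and right-hand side $-A\delta+(1-\Pi)f$. The energy estimate gives the $L^\infty$ bound.

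Split $y-\tilde y_k=e_1+e_2$ according to these two terms. Testing with $e_1$ gives $(\nabla(e_1+\delta),\nabla e_1)_I\le0$, and hence $\|\nabla(e_1+\delta)\|_I\le\|\nabla\delta\|_I$. Also $\|\nabla e_2\|_I\le c_P\|(1-\Pi)f\|_I$. Since $y-y_k=(e_1+\delta)+e_2$, the gradient bound follows. The backward case is the same, with $q=0$.

By (8),

$$(y-y_k,\Pi g')_I=-(y-\hat y_k,\partial_t\hat z_k)_I-(\hat y_k-y_k,\partial_t\hat z_k)_I+(\nabla(y-y_k),\nabla z_k)_I .$$

After integration by parts, the first term on the right equals

$$((1-\Pi)g,\hat z_k-z_k)_I-(\nabla(y-y_k),\nabla\hat z_k)_I.$$

In the second term we may replace $\hat z_k$ by $\hat z_k-z_k$ on each interval, because $\ell$ is orthogonal to polynomials of degree $r-1$. This term then equals $\sum_m(\partial_t(\hat y_k-y_k),\hat z_k-z_k)_{I_m}$. By (9), the expression inside the modulus in (11) is therefore

$$((1-\Pi)g',y-y_k)_I-(\nabla(\hat z_k-z_k),\nabla(y-y_k))_I.$$

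The gradient bound now gives (11). □

### 4.2 Local behavior of the jumps

Let $Y_x$ be the dG solution of $Y'+xY=0$ on the single step $(0,1)$, with incoming value $1$. Set

$$\Theta(x)=Y_x(1),\qquad \Psi(x)=Y_x(0)-1,\qquad c_r=\frac{r!}{(2r+1)!}.$$

The polynomial $Y_x$ depends smoothly on $x\ge0$, and $Y_0=1$. Testing with $Y_x$ and with $1$ gives

$$\Theta^2+\Psi^2+2x\int_0^1Y_x^2=1,\qquad \Theta(x)=1-x+O(x^2).$$

By (8), $Y_x=\Psi(x)\sum_{l=0}^r(-1)^lx^{-l-1}\ell^{(l+1)}$ for $x>0$, and $(-1)^r\ell^{(r+1)}=-1/c_r$. In particular, $Y_x=O(1/x)$ as $x\to\infty$. Consequently $Y_x$ is uniformly bounded, and

$$|\Theta(x)|\le\frac1{1+cx},\qquad|\Psi(x)|\le Cx^{r+1},\qquad\lim_{x\to0}\frac{\Psi(x)}{x^{r+1}}=-c_r. \tag{12}$$

Consider at least $r+1$ consecutive steps of an admissible grid, of total length $d$. Then $F=\prod_l\Theta(k_lA)$, taken over these steps, satisfies

$$\|A^aF\|\le Cd^{-a}\qquad(0\le a\le r+1). \tag{13}$$

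To see this, group the steps by their index modulo $r+1$. By admissibility, each group has total length at least $cd$. Hence $\prod_l(1+ck_l\lambda)\ge(1+c'd\lambda)^{r+1}$ for all $\lambda\ge0$.

**Lemma 4** *Let $g\in\Sigma_n$, and let $d_m$ be the sum of $k_m$ and the distance from $I_m$ to the knots of $g$. On every admissible grid,*

$$\|[y_k]_{m-1}\|+\|a_m(y_k)\|\le CB\,k_m^{r+1}d_m^{-r-1/2},\qquad\|\nabla[y_k]_{m-1}\|\le CB\,(k_m/d_m)^{r+1}.$$

*The constant does not depend on $n$, the knots, or the grid.*

*Proof* If $d_m\le C_0k_m$, both bounds follow from (6). Otherwise $I_m$ lies in one piece of $g$, of length $h\ge d_m$, and $a_m(y_k)=(-1)^r[y_k]_{m-1}$.

Let $t_l$ be the first node in the closure of this piece. For $C_0$ large, admissibility ensures that at least $r+1$ steps, of total length at least $cd_m$, lie between $t_l$ and $t_{m-1}$. On these steps and on $I_m$, the function $y_k-y_{\rm p}$ solves the homogeneous scheme. Therefore

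$$[y_k]_{m-1}=\Psi(k_mA)\,F\,\big(y_k(t_l^-)-y_{\rm p}(t_l)\big). \tag{14}$$

By (5), (6), (12) and (13), the norm of this vector is at most

$$CBk_m^{r+1}\Big(d_m^{-r-1/2}+\sum_{i=0}^rd_m^{-(r-i)}h^{-i-1/2}\Big).$$

Applying $A^{1/2}$ costs one further factor $d_m^{-1/2}$. □

In the next lemma, an interval is counted if the stated inequality holds on *at least one* admissible grid that contains it as some $I_m$.

**Lemma 5** *Let $g\in\mathcal A$, $y_0\in V$, $\lambda>0$, and $0<a<r+1$. Among the dyadic intervals of a given length $h$:*

*(i) at most $C(h/\lambda^2)^{1/p}$ satisfy $\|[y_k]_{m-1}\|+\|a_m(y_k)\|\ge\lambda$;*

*(ii) at most $C(h^{1/2}/\lambda)^{1/a}$ satisfy $h^{1/2}\|\nabla[y_k]_{m-1}\|\ge\lambda$;*

*(iii) for $\lambda\le1$, at most $C\lambda^{-1/(a+1/2)}$ satisfy $\|(1-\Pi)g\|_{I_m}\ge\lambda$.*

*Proof* Use (4) with $s\in(a,r+1)$, and let $d_{m,i}$ be the quantity $d_m$ for $g_i$. Suppose that

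$$\sum_i2^{-is}(h/d_{m,i})^a\ge\lambda'. \tag{15}$$

Then the $i$-th term is at least $c\lambda'2^{-i(s-a)/2}$ for some $i$, which means

$$d_{m,i}/h\le x_i:=C\lambda'^{-1/a}\,2^{-i(s+a)/(2a)}.$$

At most $C2^ix_i$ intervals of length $h$ have this property. This is also true if $x_i<1$, since then there are none. Summing over $i$, we find that at most $C\lambda'^{-1/a}$ intervals satisfy (15).

By Lemma 4, the inequality in (ii) implies (15) with $\lambda'=c\lambda h^{-1/2}$. So does the inequality in (i), with $a=r+\frac12$.

For (iii), approximate $g$ from $\Sigma_n$ with error $Cn^{-a}$. On an interval without interior knots, $\|(1-\Pi)g\|_{I_m}$ is bounded by the local approximation error. The count is thus at most $n+Cn^{-2a}\lambda^{-2}$. Choose $n=\lceil\lambda^{-1/(a+1/2)}\rceil$. □

From now on, $\partial^{r+1}y(t)$ denotes the limit of the difference quotients of order $r+1$ at $t$. It is the usual derivative wherever $y$ is smooth.

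**Lemma 6** *Let $g\in\mathcal A$ and $y_0\in V$. For almost every $t$, the limit $\partial^{r+1}y(t)$ exists, and for every $\Lambda>0$,*

$$k_m^{-r-1}a_m(y_k)\to c_r\,\partial^{r+1}y(t)\qquad(k\to0).$$

*The convergence is uniform over admissible grids and intervals with $\operatorname{dist}(t,I_m)\le\Lambda k_m$. For the backward problem, $k_m^{-r-1}[z_k]_m\to c_r\partial^{r+1}z(t)$ in the same sense.*

*Proof* First let $g\in\Sigma_n$, and let $t$ lie inside a piece. Fix $t'<t$ in that piece, and use (14) with nodes $t_l\to t'$. Lemma 3 with $q=0$, together with (6), gives $y_k(t_l^-)\to y(t')$.

By (12) and (13), the operators $k_m^{-r-1}\Psi(k_mA)F$ are uniformly bounded. They converge to $-c_rA^{r+1}e^{-(t-t')A}$ on each eigenfunction of $A$, and hence strongly. Thus both $a_m(y_k)$ and $(-1)^r[y_k]_{m-1}$, divided by $k_m^{r+1}$, tend to $c_r\partial_t^{r+1}y(t)$.

In general, use (4) with $s>r+\frac12$, and let $d_i(t)$ be the distance from $t$ to the knots of $g_i$. By the Borel–Cantelli lemma, almost every $t$ is no knot and satisfies $d_i(t)\ge2^{-i}i^{-2}$ for all large $i$. For such $t$,

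$$\sum_i2^{-is}d_i(t)^{-r-1/2}<\infty .$$

Since $d_i(t)\le(1+\Lambda)d_{m,i}$, Lemma 4 shows that a multiple of this series dominates the contributions of the $g_i$ to the scaled jumps and to the scaled $a_m$. The same holds for the difference quotients: use Lemma 1 for increments that are small compared with $d_i(t)$, and the $\frac12$-Hölder continuity from (3) otherwise. Dominated convergence proves the forward statement. Time reversal gives the backward one. □

## 5 Error analysis for the constrained optimal control problem

### 5.1 A computable enclosure

Let $\mathrm{err}=J(\bar q,\bar u)-J(q_k,u_k)$.

**Theorem 1** *Let $f,u_d\in L^2(I,H)$, and put $X_u=X(u_k)$, $X_z=X(z_k)$. On every grid,*

$$-X_uX_z-\frac{c_P^2\|G\|^2}{2\alpha}\big(X_z+c_P^2X_u\big)^2\le\mathrm{err}-\eta\le X_uX_z+\frac{c_P^2}2X_u^2 .$$

*In particular, $|\mathrm{err}-\eta|\le CR$. Moreover,*

$$|\bar q-q_k|_I+\|\nabla(\bar u-u_k)\|_I\le CR^{1/2}. \tag{16}$$

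*Proof* We have

$$j(q_k)-J(q_k,u_k)=(u(q_k)-u_k,u_k-u_d)_I+\tfrac12\|u(q_k)-u_k\|_I^2 .$$

By Lemma 3, the first term differs from $\eta$ by at most $X_uX_z$. The second lies between $0$ and $c_P^2X_u^2/2$.

Let $z=S^*(u(q_k)-u_d)$. Since $\|S^*\|\le c_P^2$, Lemma 3 gives $\|z-z_k\|_I\le c_P(X_z+c_P^2X_u)$. Expanding the quadratic functional $j$ at $q_k$ and using (7), we obtain

$$0\ge j(\bar q)-j(q_k)\ge\langle G^*(z-z_k),\bar q-q_k\rangle_I+\frac\alpha2|\bar q-q_k|_I^2\ge-\frac{\|G\|^2}{2\alpha}\|z-z_k\|_I^2 .$$

This proves the enclosure and the bound for $\bar q-q_k$. The bound for the state follows from $\bar u-u_k=SG(\bar q-q_k)+(u(q_k)-u_k)$. □

### 5.2 Exactness and optimality on adaptive grids

Under Assumption 1, Lemmas 2 and 6 show that the *error density*

$$\Phi(t)=\tfrac12c_r^2\big(\partial^{r+1}\bar u(t),\partial^{r+1}\bar z(t)\big)$$

is defined almost everywhere. Set

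$$W=\int_I|\Phi|^{1/(p+1)}dt,\qquad\gamma_r=\max_{0\le s\le1}(1+s)\big(1-(1-2^{-p})s\big)^{1/p}.$$

Then $\gamma_0=\frac98$, $\gamma_1=\frac{45}{28}(\frac{15}{32})^{1/3}<\frac54$, and $\gamma_r<2$ for all $r$.

**Theorem 2** *Let Assumption 1 hold. Then $W<\infty$, and the algorithm stops for all sufficiently large $N$.*

*(a) On the final grid,*

$$M\le CN,\qquad\sum_m|\eta_m|\le CN^{-2r-1},\qquad|\mathrm{err}-\eta|\le CN^{-2r-1-\beta}.$$

*(b) If $W>0$, the final grids satisfy $W-o(1)\le M/N\le2W+o(1)$ as $N\to\infty$, and*

$$|\mathrm{err}-\eta|\le CM^{-\beta}\sum_m|\eta_m|,\qquad\limsup_{N\to\infty}M^p\sum_m|\eta_m|\le\gamma_r^pW^{p+1}.$$

*If in addition $\Phi$ does not change sign, then $\eta/\mathrm{err}=1+O(M^{-\beta})$.*

*(c) Every sequence of admissible grids, dyadic or not, with $k\to0$ and $R=o(M^{-2r})$ satisfies*

$$\liminf M^p\sum_m|\eta_m|\ge W^{p+1}.$$

*(d) There is $\vartheta>0$ such that all but $O(N^{1-\vartheta})$ of the intervals marked during the run satisfy $\mu_m\le(1+CN^{-\vartheta})|\eta_m|$.*

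By (b) and (c), if $W>0$, grids as in (c) need at least $(\gamma_r^{-1}-o(1))M$ steps to reach the same value of $\sum_m|\eta_m|$. The condition on $R$ in (c) is one order weaker than what Theorem 1 requires to certify an error of size $M^{-p}$. Part (d) says that the safeguard is negligible on almost all marked intervals.

To prepare the proof, we freeze the right-hand sides. On a given grid, let $u_k^\circ$ be the dG state for the control $\bar q$, and let $z_k^\circ$ be the backward dG solution with right-hand side $\bar u-u_d$. Put

$$\eta_m^\circ=\tfrac12\big(a_m(u_k^\circ),[z_k^\circ]_m\big).$$

These right-hand sides belong to $\mathcal A$ and do not depend on the grid, so Lemmas 5 and 6 apply.

If $\xi_k$ is a dG solution with zero initial value and right-hand side $g\in L^2(I,V)$, then (6) applied to $A^{1/2}\xi_k$ gives

$$\sum_mk_m^{-1}\Big(\|\nabla[\xi_k]_{m-1}\|^2+\|\nabla a_m(\xi_k)\|^2\Big)\le C\|\nabla g\|_I^2. \tag{17}$$

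The differences $u_k-u_k^\circ$ and $z_k-z_k^\circ$ have the right-hand sides $G(q_k-\bar q)$ and $u_k-\bar u$. For both, (16) bounds the right side of (17) by $CR$.

**Lemma 7** *For grids as in Theorem 2(c), the step functions $\Phi_k|_{I_m}=k_m^{-p-1}\eta_m$ converge to $\Phi$ in measure.*

*Proof* By Lemma 6, the two factors of $\eta_m^\circ$, divided by $k_m^{r+1}$, converge almost everywhere to $c_r\partial^{r+1}\bar u$ and $c_r\partial^{r+1}\bar z$. Let $\delta>0$. The intervals with $k_m<\delta/M$ have total length at most $\delta$. On the others, (17) gives

$$\sum k_m\big\|k_m^{-r-1}a_m(u_k-u_k^\circ)\big\|^2\le C(M/\delta)^{2r}R\to0 .$$

The same holds for $[z_k-z_k^\circ]_m$. The scaled factors of $\eta_m$ therefore converge in measure to the same limits. □

**Lemma 8** *There are $\vartheta>0$ and, for large $N$, a family $\mathcal E_N$ of $O(N^{1-\vartheta})$ dyadic intervals of length at least $N^{-C}$ with the following property. On every grid visited by the algorithm with $M\le N\log N$ and $\mu>\tau$,*

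$$(\mu_m-|\eta_m|)+|\eta_m-\eta_m^\circ|\le CN^{-\vartheta}\mu\qquad\text{whenever } I_m\notin\mathcal E_N .$$

*Proof* Fix $\beta'\in(\beta,1)$ and put $\lambda^2=\tau N^{-\beta'}$. Let $\mathcal E_N$ consist of the dyadic intervals that satisfy the inequality in Lemma 5(ii) for $u_k^\circ$ or $z_k^\circ$, or the inequality in Lemma 5(iii) for $f$, $u_d$ or $G\bar q$. By (6) and the $L^\nu$ bounds, their lengths are at least $N^{-C}$. So only $O(\log N)$ lengths occur.

There are $T/h$ dyadic intervals of length $h$, and

$$\min\{h^{-1},(h^{1/2}/\lambda)^{1/a}\}\le\lambda^{-1/(a+1/2)}=N^{(r+1+\beta'/2)/(a+1/2)} .$$

For $a$ close to $r+1$, the last exponent is less than one. This bounds the size of $\mathcal E_N$.

Put $\varepsilon^2=\mu N^{1-\beta}\log N$. We have $R_m\le\mu N^{-\beta}$, hence $R\le\varepsilon^2$, and also $k_m\le N^{-3/4}$. Let $I_m\notin\mathcal E_N$. The definition of $\tilde u_k$ gives

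$$\|\nabla(\tilde u_k-u_k)\|_{I_m}\le Ck_m^{1/2}\Big(\|\nabla[u_k]_{m-1}\|+\|(1-\Pi)q_k\|_{L^1(I_m)}\Big). \tag{18}$$

We split $u_k$, $z_k$ and $q_k$ into $u_k^\circ$, $z_k^\circ$, $\bar q$ and the differences. Then (16), (17) and (18) yield $R_m^{1/2}\le C(\lambda+k_m\varepsilon)$. Thus

$$N^\beta R_m\le C\mu\big(N^{\beta-\beta'}+N^{-1/2}\log N\big).$$

By (17), each factor of $\eta_m$ differs from the corresponding factor of $\eta_m^\circ$ by at most $Ck_m^{1/2}\varepsilon$. With (10), this gives

$$|\eta_m-\eta_m^\circ|\le C\big(R_m^{1/2}\varepsilon+k_m\varepsilon^2\big)\le C\mu N^{1/2-\beta}\log N .$$

The claim follows for small $\vartheta$. □

*Proof of Theorem 2* **Step 1: the lower bound.** Put $\phi=|\Phi|^{1/(p+1)}$ and $\phi_k=|\Phi_k|^{1/(p+1)}$. Hölder's inequality gives

$$\Big(\int_I\phi_k\Big)^{p+1}=\Big(\sum_m|\eta_m|^{1/(p+1)}\Big)^{p+1}\le M^p\sum_m|\eta_m| .$$

Lemma 7 and Fatou's lemma prove (c).

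**Step 2: the marked intervals.** Suppose that all grids visited so far have $M\le N\log N$. A marked interval satisfies $\mu\le\mu_m/\theta$ and $\mu_m>\tau$. If it does not belong to $\mathcal E_N$, Lemma 8 gives the inequality in (d), as well as

$$|\eta_m^\circ|\ge(1-CN^{-\vartheta})\tau. \tag{19}$$

For large $N$, one factor of $\eta_m^\circ$ then has norm at least $\tau^{1/2}$. We sum Lemma 5(i) over dyadic lengths. Over the whole run so far, the number of marked intervals outside $\mathcal E_N$ with length at most $h$ is therefore bounded by

$$C(h/\tau)^{1/p}=CN(hN)^{1/p}. \tag{20}$$

**Step 3: the bisected intervals.** Let $3K$ be the interval concentric with $K$ and three times as long. We claim that whenever $K$ is bisected, $3K$ contains a marked interval of length at most $|K|$.

This is clear if $K$ is marked. If $K$ is bisected in step 4, an adjacent dyadic interval $K_1$ of length $|K|/2$ was bisected earlier. Since $3K_1\subset3K$, the claim follows by induction.

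Each marked interval accounts for at most three intervals $K$ of each length. Those in $\mathcal E_N$ thus account for $O(N^{1-\vartheta}\log N)$ bisections. By (20), the others account for at most

$$C\min\{h^{-1},N(hN)^{1/p}\} \tag{21}$$

bisections of intervals of length $h$. The sum of (21) over all dyadic $h$ is $O(N)$.

The initial grid has $O(N^{3/4})$ intervals. Hence the next grid has $M\le CN\le N\log N$ intervals, with $C$ independent of the number of loops. By induction, this holds throughout the run. Each loop adds an interval, so the algorithm stops, and (d) is proved.

On the final grid, $\sum_m|\eta_m|+N^\beta R\le M\tau\le CN^{-p}$. With Theorem 1, this proves (a). It also shows that Lemma 7 and (c) apply to the final grids.

**Step 4: the density of the final grids.** Define the step function $h_N=(Nk_m)^{-1}$ on $I_m$. Then

$$\frac MN=\int_Ih_N,\qquad N^p\sum_m|\eta_m|=\int_I\phi_k^{p+1}h_N^{-p}. \tag{22}$$

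The stopping criterion gives $\phi_k\le h_N$. Hence $W<\infty$ by Fatou's lemma, and $(\phi-h_N)_+\to0$ in measure. By Step 3,

$$\int_{\{h_N>1/\delta\}}h_N=\frac1N\,\#\{m:k_m<\delta/N\}\le C\delta^{1/p}+o(1).$$

So the $h_N$ are uniformly integrable along every sequence $N\to\infty$.

We next show that $(h_N-2\phi)_+\to0$ in measure. Fix $\delta,\delta'\in(0,1)$, and consider points $t\in I_m$ with $k_m\le(\delta N)^{-1}$. At all other points, $h_N<\delta$. For large $N$, the parent of $I_m$ was bisected during the run. By Step 3, there is a marked interval $K'$ with $|K'|\le2k_m$ and $\operatorname{dist}(t,K')\le6/(\delta N)$.

By (20), the points for which $K'\in\mathcal E_N$ or $|K'|<\delta'/N$ form a set of measure at most $C\delta^{-1}(\delta'^{1/p}+o(1))$. At almost every remaining point, we apply Lemma 6 with $\Lambda=6/(\delta\delta')$ on the grid where $K'$ was marked. Together with (19), it gives

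$$(1-o(1))N^{-p-1}\le(2k_m)^{p+1}\big(|\Phi(t)|+o(1)\big),$$

that is, $h_N(t)\le2\phi(t)+o(1)$. Now let $N\to\infty$, then $\delta'\to0$, and then $\delta\to0$.

With uniform integrability, we conclude that there are measurable functions $x_N\colon I\to[1,2]$ such that

$$\|h_N-x_N\phi\|_{L^1(I)}\to0. \tag{23}$$

**Step 5: proof of (b).** The bounds for $M/N$ follow from (22) and (23). The first inequality displayed in (b) then follows from (a) and (c).

The second integrand in (22) is at most $h_N$. By Lemma 7, (23) and uniform integrability, its integral equals $\int_I\phi\,x_N^{-p}+o(1)$. Write $\int_I\phi\,x_N=(1+s)W$ with $s\in[0,1]$. On $[1,2]$, the convex function $x^{-p}$ lies below its chord, so

$$\int_I\phi\,x_N^{-p}\le\big(1-(1-2^{-p})s\big)W .$$

This proves the bound with $\gamma_r$.

Finally, $\int_{\{\Phi_k\Phi\le0\}}h_N\to0$ by Lemma 7 and (23). If $\Phi$ has one sign, the indicators of the opposite sign therefore sum to $o(N^{-p})$. Thus $|\eta|=(1-o(1))\sum_m|\eta_m|$, which gives the last assertion. □

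## 6 Other quantities of interest

We now consider

$$E(q,u)=(u,\psi)_I+\langle q,\omega\rangle_I,\qquad\psi\in\mathcal A\cap L^\nu(I,H),\quad\omega\in\mathcal A\cap L^\infty(I,\mathbb R^D).$$

Here the projection $P$ has to be linearized. We use a quantitative form of the transversality condition in [16, Remark 5].

**Assumption 2** There are $c>0$ and a finite set $\Gamma\subset\bar I$ containing $0$ such that, for all $i$ and $t$,

$$\min\{|\bar w_i(t)-q_i^a|,|\bar w_i(t)-q_i^b|\}\ge c\operatorname{dist}(t,\Gamma).$$

Let $\bar\chi(t)$ be the diagonal matrix whose $i$-th entry is $1$ if $q_i^a<\bar w_i(t)<q_i^b$, and $0$ otherwise. Following the approach of [10,18], we introduce the linear system

$$\bar v=SG\bar\sigma,\qquad\bar\zeta=S^*(\bar v+\psi),\qquad\bar\sigma=-\alpha^{-1}\bar\chi(G^*\bar\zeta+\omega).$$

It characterizes the unique minimizer of $\frac\alpha2|\sigma|_I^2+\frac12\|SG\sigma\|_I^2+E(\sigma,SG\sigma)$ subject to $\sigma=\bar\chi\sigma$. Since $\bar\chi$ has finitely many constant pieces, the argument of Lemma 2 gives $\bar\sigma,\bar v,\bar\zeta\in\mathcal A$.

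Let $(\sigma_k,v_k,\zeta_k)$ solve the dG version of this system, with $\chi_k$ formed from $w_k$. By minimality and (6), $|\sigma_k|_I$ and $\|\zeta_k\|_{L^\infty(I,H)}$ are bounded independently of the grid. Define

$$\begin{aligned}\eta_m^E&=\rho_m(u_k)(\hat\zeta_k-\zeta_k)+\rho_m(v_k)(\hat z_k-z_k),\\ R_m^E&=R_m+X_m(v_k)^2+X_m(\zeta_k)^2,\\ \Phi^E&=\tfrac12c_r^2\big[(\partial^{r+1}\bar u,\partial^{r+1}\bar\zeta)+(\partial^{r+1}\bar v,\partial^{r+1}\bar z)\big].\end{aligned}$$

Let $\eta^E$ and $R^E$ be the sums over $m$, and put $\mathrm{err}^E=E(\bar q,\bar u)-E(q_k,u_k)$.

**Theorem 3** *Let Assumptions 1 and 2 hold. On every grid,*

$$|\mathrm{err}^E-\eta^E|\le Ce^2,\qquad e^2:=R^E+\max_m\|[z_k]_m\|^2. \tag{24}$$

*If the algorithm is run with*

$$\mu_m=|\eta_m^E|+N^\beta R_m^E+N^{\beta-1}\|[z_k]_m\|^2,$$

*then all assertions of Theorem 2 hold with $\mathrm{err}^E,\eta_m^E,R^E,\Phi^E$ in place of $\mathrm{err},\eta_m,R,\Phi$.*

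*Proof* **Step 1: the error representation.** Lemma 3 and (16) give $\|\bar w-w_k\|_{L^\infty}\le Ce$. By Assumption 2, we have

$$\chi_k=\bar\chi,\qquad\bar q-q_k=\chi_k(\bar w-w_k)$$

outside the set $U=\{t:\operatorname{dist}(t,\Gamma)\le Ce\}$. On $U$, which has measure $O(e)$, both sides of the second identity are $O(e)$. Hence

$$\langle\bar q-q_k,G^*\zeta_k+\omega\rangle_I=(\bar z-z_k,G\sigma_k)_I+O(e^2).$$

Continuous and discrete duality, followed by Lemma 3 and (16), give

$$\begin{aligned}(\bar z-z_k,G\sigma_k)_I&=(\bar u-u_k,SG\sigma_k)_I+(SG\sigma_k-v_k,u_k-u_d)_I\\&=(\bar u-u_k,v_k)_I+\sum_m\rho_m(v_k)(\hat z_k-z_k)+O(e^2).\end{aligned}$$

In the same way, the splitting $\bar u-u_k=SG(\bar q-q_k)+(u(q_k)-u_k)$ gives

$$(\bar u-u_k,v_k+\psi)_I=\langle\bar q-q_k,G^*\zeta_k\rangle_I+\sum_m\rho_m(u_k)(\hat\zeta_k-\zeta_k)+O(e^2).$$

Adding the three identities proves (24).

**Step 2: perturbation of the linear system.** The function

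$$b=-\alpha^{-1}(\chi_k-\bar\chi)(G^*\bar\zeta+\omega)$$

is uniformly bounded and supported in $U$. Thus $\|b\|_{L^1}\le Ce$, and the energy estimate gives $\|\nabla SGb\|_I\le Ce$. The difference

$$b':=\sigma_k-\bar\sigma-b=-\alpha^{-1}\chi_kG^*(\zeta_k-\bar\zeta)$$

satisfies

$$\alpha|b'|_I^2+\|SGb'\|_I^2=-\big(Gb',\ \zeta_k-S^*(v_k+\psi)+S^*(v_k-SG\sigma_k)+S^*SGb\big)_I .$$

By Lemma 3, the right side is at most $Ce|b'|_I$. Therefore $|b'|_I+\|\nabla(v_k-\bar v)\|_I\le Ce$.

Let $v_k^\circ$ and $\zeta_k^\circ$ be the dG solutions with the fixed right-hand sides $G\bar\sigma$ and $\bar v+\psi$. Let $\xi_k$ be the forward dG solution with right-hand side $Gb$ and zero initial value. Then (17) holds with the bound $Ce^2$ for $v_k-v_k^\circ-\xi_k$ and for $\zeta_k-\zeta_k^\circ$.

For $\xi_k$, put $\pi_m=\|\nabla[\xi_k]_{m-1}\|+\|b\|_{L^1(I_m)}$ and $d_m=\operatorname{dist}(I_m,\Gamma)$. We claim that

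$$\pi_m\le C(k_me)^{1/2}\ \text{ always},\qquad\pi_m\le Ce\,(k_m/d_m)^{r+1}\ \text{ if }d_m\ge C_1(e+k_m), \tag{25}$$

on admissible grids and for $C_1$ large. The first bound follows from (17) and $|b|_I^2\le Ce$.

For the second, recall that $|\Theta|\le1$ and that $Y_x$ is uniformly bounded. Homogeneous scalar dG solutions with incoming value $1$ are therefore uniformly bounded. By duality,

$$\|\nabla\xi_k(t_l^-)\|\le C\|Gb\|_{L^1(I,V)}\le Ce$$

at all nodes. The right-hand side vanishes on $I_m$ and between $I_m$ and the preceding component of $U$. So (14) with $y_{\rm p}=0$, together with (12) and (13), proves (25).

**Step 3: the adaptive algorithm.** Define $\eta_m^\circ$ by inserting the four frozen solutions into $\eta^E_m$. We verify Lemmas 7 and 8.

For grids as in Lemma 7, we have $e\to0$ by (6). By (25), $k_m^{-r-1}a_m(\xi_k)\to0$ at every point outside $\Gamma$. The other terms are treated as before, so Lemma 7 remains true.

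In Lemma 8, we also form $\mathcal E_N$ with $v_k^\circ$, $\zeta_k^\circ$, $\psi$ and $G\bar\sigma$, and we add two more families of dyadic intervals:

- those with $\|[z_k^\circ]_m\|^2\ge\tau N^{(1-\beta)/2}$ on some admissible grid;
- those with $k_m\ge N^{-r-2}$ and $d_m\le N^{2/3}k_m$.

By Lemma 5(i), the first family has $O(N^{1-(1-\beta)/(4r+4)})$ members, and by (6) their lengths are at least $N^{-C}$. The second family has $O(N^{2/3}\log N)$ members.

With $\varepsilon$ as in Lemma 8, we now have $R^E\le\varepsilon^2$ and $\|[z_k]_m\|\le\varepsilon$, so $e\le2\varepsilon$. Let $I_m\notin\mathcal E_N$. If $k_m\le\varepsilon N^{-1/2}$, we use the first bound in (25). Otherwise $k_m\ge N^{-r-2}$, so that $d_m>N^{2/3}k_m\ge N^{1/6}\varepsilon$, and the second bound applies. In both cases,

$$\pi_m\le C\varepsilon N^{-1/4}.$$

By (18) and the $L^1$ stability of $\Pi$, the functions $\xi_k$ and $b$ contribute at most

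$$CN^\beta k_m\pi_m^2\le C\mu N^{-1/4}\log N$$

to $N^\beta R_m^E$. In $\eta^E_m$, they are paired only with the jump of the adjoint state. Their contribution to $|\eta_m^E-\eta_m^\circ|$ is therefore at most

$$C\pi_m\varepsilon\le C\mu N^{3/4-\beta}\log N.$$

Finally, (17) gives

$$N^{\beta-1}\|[z_k]_m\|^2\le C\big(\tau N^{(\beta-1)/2}+k_m\mu\log N\big).$$

Since $\beta>\frac34$, these three terms are $O(N^{-\vartheta}\mu)$ for small $\vartheta$. The remaining terms are estimated as in Lemma 8, which is thus valid here too.

Steps 1–5 of the proof of Theorem 2 now apply with two changes. In Step 2, one of the four factors in $\eta_m^\circ$ has norm at least $\tau^{1/2}/2$. In Step 3, we use (24) in place of Theorem 1, together with the bound $\|[z_k]_m\|^2\le\tau N^{1-\beta}=N^{-p-\beta}$ on the final grid. □
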